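# Strategyproof Bridge Location Between Parallel Regions with Many Facilities: The Power of Dominated Locations

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner connects two separated regions by one bridge, and each agent then travels from her private location to the nearest facility she can reach. We study this problem when the regions are parallel copies of a metric space and each contains any finite number of facilities. Every bridge location is weakly dominated, for all possible agents, by a *site*, that is, a location directly opposite a facility. We show that strategyproof (SP) mechanisms nevertheless need the dominated locations.

When the bridge may be built anywhere, we give a randomized SP mechanism with approximation ratio 5 for the social cost in every metric space. When it must be built at a site, we determine the best ratio, in the worst case over facility placements, for every geodesic space and every number $n\ge2$ of agents. On an interval or a circle it is exactly 3 for the maximum cost and $2n-1$ for the social cost. One deterministic group-strategyproof mechanism attains both bounds, and randomization does not improve them. In every other geodesic space the ratio is unbounded, even with randomization. Ex post Pareto efficiency makes it unbounded in every geodesic space when $n\ge3$. Finally, the positive result lies at a sharp threshold. If travel in one region is slower by any fixed factor, the ratio is unbounded over networks with eight vertices, even for mechanisms that build anywhere and set tolls.

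## 1 Introduction

Facility location is the standard test problem for approximate mechanism design without money [Procaccia and Tennenholtz, 2013]. Agents report their locations, and a planner seeks a nearly optimal placement that no agent can improve by lying. Often the facilities already exist, and the planner can only improve access to them. A city with stations on both banks of a river, for example, can add a bridge.

Qin et al. [2026] studied this situation for two parallel lines with one facility on each, where agents use the nearer facility. They obtained constant approximation ratios and asked about general metric spaces and networks, tolls, and facilities of different quality. In their setting, all agents who can benefit on one bank agree on the best bridge. With several facilities on a bank this agreement disappears: neighbors want different bridges, yet still benefit from each other's choices. The basic question is whether truthful reporting is then compatible with any approximation guarantee.

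One of their mechanisms suggests where to look. An optimal bridge can always be placed opposite a facility, and six of their seven mechanisms use only such sites. The remaining one, which minimizes the maximum cost, obtains truthfulness by moving the bridge to a location that nobody prefers to the nearby site.

We show that such locations decide the general problem. Allowing them does not change the optimum of any instance. Yet it lowers the best strategyproof ratio for the social cost to at most 5, from $2n-1$ on a line and from an unbounded value on a network with a single junction.

The reason is as follows. A bridge at an agent's own location is as good for her as her favorite site, but it is less useful to other people. The planner can therefore reward a report without attracting imitators. If only sites are allowed, an agent can instead pretend to be almost indifferent between her favorite site and a remote one. Any mechanism with a bounded ratio would award her the remote site if she claimed to live there. We show that it must then award her the favorite site as well.

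### 1.1 Related Work

**Facility Location without Prelocated Facilities.** Lu et al. [2010] introduced the Proportional Mechanism, a randomized SP 4-approximation for two facilities in any metric space. Ma and Peng [2026] improved the ratio in Ptolemaic spaces and proved a randomized lower bound of about 1.207. Fotakis and Tzamos [2014] showed that deterministic two-facility mechanisms have unbounded ratio on a star. Candidate locations were studied by Feldman et al. [2016] and by Tang et al. [2020], who gave a deterministic $(2n-3)$-approximation for two facilities on a line. Ma et al. [2023] considered location-dependent entrance fees.

Gomes et al. [2026] improved constant ratios by allowing outputs outside the agents' domain. Deliberate waste as an incentive device is familiar from money burning [Hartline and Roughgarden, 2008]. The rigidity of unanimous SP lotteries on unrestricted domains goes back to Hylland [1980]. Our lower bounds are in that spirit, but do not use his theorem.

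**Facility Location with Prelocated Facilities.** Chan and Wang [2023] studied adding a shortcut to a line with one facility and obtained a 6-approximation by proportional sampling. Barak et al. [2024] also analyzed proportional sampling with a given first facility. Our Mechanism 2 uses this sampling scheme with a new weight.

G. Qin et al. [2024] studied adding a facility to a line or circle that already has one. They gave deterministic ratios of 2 for the maximum cost and $n$ for the social cost, and raised the question of constrained locations. Our results on sites answer that question for candidate locations. Our Mechanism 1 shares with their mechanism, and with that of Qin et al. [2026], the idea that competition pushes the winner's location outward.

Other bridge models appear in Z. Qin et al. [2024], Chan et al. [2025] and Geng et al. [2026]. The closest work is Qin et al. [2026], whose randomized bounds for the social cost are 1.1 and 2. We do not address the gaps in their special case of one facility per line.

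### 1.2 Our Results

Table 1 summarizes the results for one bridge and $n\ge2$ agents. All lower bounds hold for randomized mechanisms that are SP in expectation, and none assumes anonymity. Ratios are taken in the worst case over facility placements. "Unbounded" means that for every $\rho$ there is an instance with at most five facilities on which no mechanism of the class has ratio $\rho$.

| Allowed outputs | Regions | Maximum cost | Social cost | Theorems |
|---|---|---|---|---|
| Any location | any metric space | $\le 5n$ | $\le 5$ | 6 |
| Sites only | interval or circle | exactly $3$ | exactly $2n-1$ | 1, 2, 5 |
| Sites only | any other geodesic space | unbounded | unbounded | 3, 5 |
| Pareto efficient, $n\ge3$ | any geodesic space | unbounded | unbounded | 4, 5 |
| Any location and toll | eight-vertex networks, unequal speeds | unbounded | unbounded | 7 |

*Table 1: Best approximation ratios of SP mechanisms.*

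The upper bounds allow a fixed public toll. The 5-approximation also allows facilities to have different service fees.

## 2 Model

Let $(X,d)$ be a metric space with at least two points. Regions 1 and 2 are copies of $X$, and $\bar r$ denotes the region other than $r$. Region $r$ has a finite nonempty set of facilities $F_r\subseteq X$. A bridge at $s\in X$ joins the two copies of $s$, and crossing it costs a public toll $\tau\ge0$. Put
$$D_r(x)=d(x,F_r),\qquad H_r(s)=\tau+D_{\bar r}(s).$$
Both functions are nonnegative and 1-Lipschitz. An agent at $x$ in region $r$ has *cost* and *gain*
$$c_r(x,s)=\min\{D_r(x),\ d(x,s)+H_r(s)\},\qquad g_r(x,s)=D_r(x)-c_r(x,s).$$
The model of Qin et al. [2026] is the case $X=\mathbb R$, $|F_1|=|F_2|=1$, $\tau=0$.

There are $n\ge2$ agents, and agent $i$ has a region $r_i$ and a location $x_i$. A mechanism knows $X,F_1,F_2,\tau$ and maps the reports to a possibly random bridge. It is *strategyproof* (SP) if no agent can lower her expected cost by misreporting. It is *group-strategyproof* (GSP) if no coalition can strictly lower the expected costs of all its members. Our mechanisms withstand misreports of the region as well as the location. Our lower bounds use only misreports of the location.

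The maximum cost $MC(s)$ and the social cost $SC(s)$ are the maximum and the sum of the agents' costs. A mechanism is a *$\rho$-approximation* for an objective if, on every profile, its expected objective value is at most $\rho$ times the optimum. For either objective, this implies
$$\mathbb E[\text{cost of agent } i]\le\rho\cdot SC(s)\qquad\text{for every agent } i\text{ and every } s\in X. \tag{1}$$

A *site* is a point of $F_1\cup F_2$. A mechanism is *site-restricted* if it always outputs a site. It is (ex post) *Pareto efficient* if, with probability one, no location is weakly better than its output for all reported agents and strictly better for one.

**Notations.** We omit the region subscript when it is clear. A *geodesic segment* is an isometric copy of a compact interval of positive length. The space $X$ is *geodesic* if every two distinct points are the ends of such a segment. Networks and Euclidean spaces are examples. Intervals may be unbounded, and circles carry the arc-length metric.

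In all lower bounds, $\tau=0$, $F_1=\{p\}$, and all agents are in region 1. A site $u$ then costs an agent at $x$ exactly $\min\{d(x,p),d(x,u)\}$. Thus a site-restricted mechanism adds one facility, at a candidate location, to a prelocated one.

We often split the agents into two fixed nonempty groups. We write $f(v,v')$ for the outcome when the first group reports $v$ and the second reports $v'$. The following observation of Lu et al. [2010] lets us treat each group as one agent.

**Lemma 1.** *Under an SP mechanism, agents with the same true region and location cannot lower their expected cost by misreporting together.*

*Proof.* Change their reports one at a time. By SP, no step lowers their common true expected cost. ∎

## 3 Maximum Cost

We first record some basic facts. In particular, some site is optimal for each objective. Say that a bridge $s$ *helps* region $r$ if $D_r(s)>H_r(s)$.

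**Proposition 1.**

1. *We have $g_r(x,s)\le\max\{0,D_r(s)-H_r(s)\}$, and a bridge helps at most one region.*
2. *We have $g_r(x,s)\le g_r(x,x)=\max\{0,D_r(x)-H_r(x)\}$.*
3. *For every $s$ there is a site $u$ with $c_r(x,u)\le c_r(x,s)$ for all $r$ and $x$.*

*Proof.* The first inequality follows from $D_r(x)-d(x,s)\le D_r(s)$. The conditions $D_1(s)>\tau+D_2(s)$ and $D_2(s)>\tau+D_1(s)$ are incompatible. Part 2 follows from $H_r(x)\le d(x,s)+H_r(s)$.

For part 3, any site works if $s$ helps neither region. If $s$ helps region $r$, let $u\in F_{\bar r}$ be nearest to $s$. Then $d(x,u)+\tau\le d(x,s)+H_r(s)$, and nobody in region $\bar r$ gains from $s$. ∎

### 3.1 GSP Mechanism for Maximum Cost

Let $X$ be an interval or a circle. Call a site $u$ *useful* if it helps some region $r$. Then $u\in F_{\bar r}$, and we define its *value* as $V(u)=D_r(u)-\tau$. Fix a total order $\prec$ of the useful sites by nondecreasing value. An agent *objects* to a useful site if she strictly prefers some later one.

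**Mechanism 1.** Output the first useful site to which no agent objects. If there is no useful site, output a fixed site.

Nobody objects to the last useful site, so the mechanism is well defined. If no site is useful, all bridges are equivalent. In the rest of this subsection, "site" means "useful site".

Cut each region at its own facilities, and call the resulting arcs *blocks*. Assign each site to the block containing it in the region it helps. Any path out of a block passes a facility. Hence an agent at $x$ gains nothing from sites outside her block, and a site $u$ in her block costs her $\min\{D(x),|x-u|+\tau\}$, with distance measured along the block.

Along a block, $D$ is strictly monotone, or strictly increases and then strictly decreases. A site between two others therefore has larger value than at least one of them. This gives the following property.

**(P)** All sites in the block of $u$ that are later than $u$ lie on the same side of $u$.

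**Lemma 2.** *Let $s$ be the output of Mechanism 1 and let $u\prec s$. Some agent who objects to $u$ weakly prefers $s$ to $u$.*

*Proof.* The site $u$ has an objector. If some objector gains nothing from $u$, she satisfies the claim. So assume that all objectors gain from $u$.

Call an agent *active* if she gains from $u$ or a later site. Every active agent gains from $u$, since otherwise she would be an objector who does not. Thus all active agents lie in the block $B$ of $u$.

We claim that $s\in B$. An objector to the immediate predecessor of $s$ gains from $s$ or a later site. She does not object to $s$, so she gains from $s$. She is therefore active, and $s\in B$.

By (P), we may assume that the sites of $B$ later than $u$ lie to its right. Let $y$ be the rightmost active agent. Let $v$ be a site nearest to $y$ among $u$ and the later sites of $B$. An objector to $u$ is strictly closer to some later site on the right than to $u$, and hence so is $y$. Therefore $|y-v|<|y-u|$. Since $y$ gains from $u$, she strictly prefers $v$ and objects to $u$.

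**Case 1.** $s\preceq v$. Agent $y$ does not object to $s$. So she weakly prefers $s$ to $v$, and hence to $u$.

**Case 2.** $v\prec s$. Some agent $x$ objects to $v$. She is active and is strictly closer to a site $v'\succ v$ of $B$ than to $v$. If $v'$ were to the right of $v$, then $y\ge x$ would also be strictly closer to $v'$, contrary to the choice of $v$. So $v'$ is to the left of $v$, and by (P) so is $s$. Thus $u<s<v$ along the block, and
$$|y-s|\le\max\{|y-u|,|y-v|\}=|y-u|.\qquad∎$$

**Theorem 1.** *On an interval or a circle, Mechanism 1 is a deterministic site-restricted GSP 3-approximation mechanism for the maximum cost.*

*Proof.* Suppose that a coalition changes the output from $s$ to $u$ and all its members strictly gain. Nobody objects to $s$, so $u\prec s$. The agent given by Lemma 2 does not strictly gain, so she is outside the coalition. Her objection to $u$ is then still present, a contradiction.

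Now let $u$ be any site, and write $c_i(\cdot)$ for the cost of agent $i$. If $u\succeq s$, everyone weakly prefers $s$ to $u$. Otherwise let $j$ be the agent given by Lemma 2. We claim that
$$c_j(s)\le c_j(u),\qquad c_i(s)\le c_i(u)+2c_j(u)\quad\text{for all } i. \tag{2}$$
The first inequality is the lemma. The second is immediate if $i$ gains nothing from $u$, so assume that she gains.

**Case 1.** Agent $j$ gains from $u$. Then she also gains from $s$, and $d(x_j,s)\le d(x_j,u)$. Hence $d(u,s)\le2c_j(u)$, and $c_i(s)\le c_i(u)+d(u,s)$ gives (2).

**Case 2.** Agent $j$ gains nothing from $u$. Then $c_j(u)=D(x_j)$, and she gains from some $v\succ u$. By Proposition 1,
$$c_i(s)-c_i(u)\le V(u)\le V(v)\le D(x_j)+d(x_j,v)<2D(x_j).$$

This proves (2), and so $MC(s)\le3\,MC(u)$. ∎

### 3.2 Lower Bounds for Maximum Cost

The next lemma formalizes the bluff described in the introduction. A group reports a point $y$ that is almost indifferent between a site $b$ and a remote site $z$. This secures $b$ with probability close to one, whatever the sizes of the two groups.

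**Lemma 3.** *Let $f$ be a site-restricted SP mechanism satisfying (1). Let $b,z\in F_2\setminus\{p\}$, let $x,y\in X$, and let $\alpha,\gamma,K>0$. Suppose that*

1. *$g(x,b)\ge D(x)/2>0$ and $g(x,z)=0$;*
2. *$g(y,z)=g(y,b)-\gamma$, and $g(y,u)\le g(y,b)-\alpha$ for every site $u\notin\{b,z\}$;*
3. *$d(z,u)\ge K$ for every site $u\ne z$.*

*Then*
$$\Pr[f(y,x)\ne b]\le\frac2\alpha\left(\gamma+\frac{\rho nD(x)D(b)}K\right).$$

*Proof.* At the profile $(b,b)$ the optimum is zero, so $f(b,b)=b$ almost surely. The first group at $y$ could report $b$, and $b$ is its unique best site. Hence $f(y,b)=b$ almost surely. The second group at $x$ could report $b$, so
$$\mathbb E\,g(x,f(y,x))\ge g(x,b). \tag{3}$$

At the profile $(z,x)$ we have $SC(z)\le nD(x)$, while every other site costs the first group at least $K$. By (1),
$$\Pr[f(z,x)\ne z]\le\theta:=\rho nD(x)/K.$$
The first group at $y$ could report $z$. Since $g(y,z)\le g(y,b)\le D(b)$, this gives
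$$\mathbb E\,g(y,f(y,x))\ge g(y,b)-\gamma-\theta D(b).$$
Let $q=\Pr[f(y,x)\notin\{b,z\}]$. The left side is at most $g(y,b)-\alpha q$, so $q\le(\gamma+\theta D(b))/\alpha$.

Finally, let $\pi=\Pr[f(y,x)\ne b]$. As $g(x,z)=0$, inequality (3) gives $g(x,b)\le(1-\pi)g(x,b)+qD(x)$. By condition 1, $\pi\le2q$. ∎

**Theorem 2.** *Let $X$ be geodesic, $n\ge2$ and $\rho<3$. There are facility sets with $|F_1|=1$ and $|F_2|=3$ for which no randomized site-restricted SP mechanism is a $\rho$-approximation for the maximum cost.*

*Proof.* Let $K\ge22$ and $\eta\in(0,1)$. Choose the unit of length so that $X$ contains a geodesic segment $[0,2K]$. Put
$$p=0,\qquad F_2=\{9,\ 11,\ z\},\qquad z=2K-11+1/K.$$
Let $f$ be site-restricted and SP and satisfy (1). Let the first group be a single agent, and let $x\in\{8,9\}$. Lemma 3 applies with $b=11$, $y=K$, $\alpha=2$ and $\gamma=1/K$. It gives
$$\Pr[f(K,x)\ne11]\le\varepsilon:=(1+99\rho n)/K.$$

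Place the single agent at $10+\eta$. She could report $K$, so her expected cost is at most $1-\eta+11\varepsilon$. The site 11 costs her $1-\eta$, and every other site costs her at least $1+\eta$. Therefore
$$\Pr[f(10+\eta,x)=11]\ge1-\frac{11\varepsilon}{2\eta}. \tag{4}$$
For $x=8$ we have $MC(11)=3$ and $MC(9)=1+\eta$. Taking $\eta$ small and then $K$ large contradicts $\rho<3$. ∎

On a line the bluff works in only one direction, away from $p$. In any space other than an interval or a circle, two groups can use it against each other. We need an elementary fact, proved in Appendix A. The *interior* of a segment means the segment without its two ends.

**Lemma 4.** *A geodesic space that is not isometric to an interval or a circle contains a geodesic segment whose interior is not open.*

**Theorem 3.** *Let $X$ be a geodesic space that is not isometric to an interval or a circle. For every $n\ge2$ and $\rho\ge1$, there are facility sets with $|F_1|=1$ and $|F_2|=4$ for which no randomized site-restricted SP mechanism is a $\rho$-approximation for the maximum cost.*

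*Proof.* By Lemma 4, some geodesic segment has an interior point $o$ that is a limit of points off the segment. Fix $\ell>0$ such that both ends are at distance at least $4\ell$ from $o$. Choose $p$ off the segment with $d(p,o)\le\ell/10$, and let $\delta>0$ be its distance to the segment. Then $\delta\le\ell/10$, and we can make $\delta$ arbitrarily small while keeping $\ell$ fixed.

Give the segment coordinates in which $0$ is a point nearest to $p$. This point is within $\ell/5$ of $o$, so the segment contains $[-3\ell,3\ell]$. Every point $t$ of the segment satisfies
$$D(t)\ge\delta,\qquad |t|-\delta\le D(t)\le|t|+\delta.$$
Let $t_0=\ell-D(\ell)$, so that $|t_0|\le\delta$. The triangle inequality gives $D(-\ell)\ge2\ell-D(\ell)=\ell+t_0$. Put $\gamma=\delta^2/\ell<\delta/4$ and $F_2=\{a,b,z,z'\}$, where
$$a=t_0-\frac\delta4,\quad b=t_0+\frac\delta4,\quad z=2\ell-b+\gamma,\quad z'=-2\ell-a-\gamma.$$

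We check the conditions of Lemma 3 in both directions.

- Both $D(a)$ and $D(b)$ lie in $[\delta,3\delta]$, and $d(a,b)=\delta/2$. Hence $g(a,b)\ge D(a)/2$ and $g(b,a)\ge D(b)/2$.
- Each of $z,z'$ is at distance at least $\ell$ from every other site. In particular, $g(a,z)=g(b,z')=0$.
- From $y=\ell$, the nearest site is $b$. The site $z$ is farther by $\gamma$, and all other sites, including $p$, are farther by at least $\delta/4$.
- From $y'=-\ell$, the nearest site is $a$. The site $z'$ is farther by $\gamma$, and all other sites are farther by at least $\delta/4$.

Suppose that $f$ is a site-restricted SP $\rho$-approximation. Apply Lemma 3 twice with $\alpha=\delta/4$ and $K=\ell$, exchanging the groups the second time. With $\varepsilon=8(1+9\rho n)\delta/\ell$, we obtain
$$\Pr[f(y,a)\ne b]\le\varepsilon,\qquad\Pr[f(b,y')\ne a]\le\varepsilon.$$

At the profile $(b,a)$, the first group could report $y$ and the second could report $y'$. So each has expected cost at most $3\delta\varepsilon$. However, $c(a,u)+c(b,u)\ge\delta/2$ for every site $u$. Hence $\varepsilon\ge1/12$, which fails for small $\delta$. ∎

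Pareto efficiency is another way to forbid waste. It rules out a bounded ratio even on a line.

**Theorem 4.** *Let $X$ be geodesic. For every $n\ge3$ and $\rho\ge1$, there are facility sets with $|F_1|=1$ and $|F_2|=3$ for which no randomized Pareto efficient SP mechanism is a $\rho$-approximation for the maximum cost.*

*Proof.* Let $K=4\rho n$, and choose the unit of length so that $X$ contains a geodesic segment $[-K,2K^2]$. Put
$$p=0,\qquad F_2=\{-K,\ 1,\ z\},\qquad z=2K^2-\tfrac12.$$
The point $y=K^2$ gains $0$, $1$ and $1/2$ from these three sites, respectively. Place agent 2 at $-K$ and agents $3,\dots,n$ at $1$. Agent 1 will be at $z$, $y$ or $1$. Suppose that a mechanism as in the statement exists.

In each of these profiles, its output $s$ is almost surely a site occupied by an agent. Indeed, by Proposition 1, all agents weakly prefer some site $u$ to $s$. An unoccupied site is $p$, or is $z$ with agent 1 elsewhere, and all agents weakly prefer the site $1$ to it. So we may take $u$ to be occupied. By Pareto efficiency, the agent at $u$ has cost zero under $s$ as well, which forces $s=u$.

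If agent 1 is at $z$, then $SC(z)\le nK$, and the other two possible outputs cost her at least $K^2$. By (1), the output is $z$ with probability at least $1-\rho n/K\ge1/2$.

If agent 1 is at $y$, she could report $z$, so her expected gain is at least $1/4$. The output is now $-K$ or $1$, so it is $1$ with probability at least $1/4$.

If agent 1 is at $1$, she could report $y$. So the output is again $1$ with probability at least $1/4$. Agent 2 then has expected cost at least $K/4=\rho n$. Since $SC(-K)=n-1$, this contradicts (1). ∎

**Example 1.** With agent 1 at $y$ in the instance above, Mechanism 1 outputs $z$, although the site $1$ Pareto dominates it. Theorem 4 shows that inefficiency of this kind cannot be avoided.

## 4 Social Cost

We first transfer the preceding results to the social cost. We then show that dominated locations give a constant ratio in every metric space.

### 4.1 GSP Mechanism for Social Cost

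**Theorem 5.** *Let $X$ be geodesic and $n\ge2$. For the social cost, in the worst case over facility sets, the following hold.*

1. *On an interval or a circle, Mechanism 1 is a GSP $(2n-1)$-approximation, and no randomized site-restricted SP mechanism has a smaller ratio.*
2. *In every other case, randomized site-restricted SP mechanisms have unbounded ratio.*
3. *For $n\ge3$, randomized Pareto efficient SP mechanisms have unbounded ratio.*

*Proof.* Use the first inequality of (2) for agent $j$ and the second for all other agents. This gives
$$SC(s)\le SC(u)+2(n-1)c_j(u)\le(2n-1)\,SC(u).$$
For the lower bound, take $x=9$ in (4). Then $SC(11)=2n-1-\eta$ and $SC(9)=1+\eta$. Taking $\eta$ small and then $K$ large rules out every ratio below $2n-1$.

A $\rho$-approximation for the social cost is an $n\rho$-approximation for the maximum cost. So parts 2 and 3 follow from Theorems 3 and 4. ∎

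### 4.2 SP Mechanism for Social Cost

We sample an agent and build the bridge at her own location. Her possible benefit is the difference $D-H$, but the weight that makes the sampling truthful is the sum $D+H$.

**Mechanism 2.** Give agent $i$ the weight
$$w_i=\begin{cases}D_{r_i}(x_i)+H_{r_i}(x_i),&\text{if }H_{r_i}(x_i)<D_{r_i}(x_i),\\0,&\text{otherwise.}\end{cases}$$
Choose agent $i$ with probability $w_i/\sum_jw_j$ and output $x_i$. If all weights are zero, output a fixed site.

**Theorem 6.** *In every metric space, for all facility sets and every fixed toll, Mechanism 2 is a randomized SP 5-approximation mechanism for the social cost. It is therefore also a $5n$-approximation for the maximum cost.*

*Proof.* We first prove strategyproofness. Fix an agent at $x$, let $D,H,g$ refer to her true region, and put $G=D(x)-H(x)$. If $G\le0$, she gains nothing from any bridge. So assume $G>0$. By Proposition 1, $G$ is her largest possible gain, and the bridge at $x$ attains it. Her truthful weight is $w=D(x)+H(x)$.

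Let $W$ be the total weight of the other reports. If $W=0$, the truth already gives her $G$. Otherwise put $\Gamma=\sum_jw_j\,g(x,x_j)\le WG$, where the sum is over the other agents. Consider a report with location $x'$ and weight $w'$, and let $g'=g(x,x')$. Her expected gains from the truth and from this report are
$$U=\frac{wG+\Gamma}{w+W},\qquad U'=\frac{w'g'+\Gamma}{w'+W}.$$

**Case 1.** $w'\le w$. Since $g'\le G$,
$$U'\le G-\frac{WG-\Gamma}{w'+W}\le G-\frac{WG-\Gamma}{w+W}=U.$$

**Case 2.** $w'>w$. It suffices to show that $w'g'\le wG$, so assume $g'>0$. The bridge at $x'$ then helps both her true region and her reported region. By Proposition 1, these regions coincide. Put $t=d(x,x')+H(x')$. Then
$$t\ge H(x)\ge0,\qquad g'=D(x)-t,\qquad w'=D(x')+H(x')\le D(x)+t.$$
Consequently,
$$w'g'\le D(x)^2-t^2\le D(x)^2-H(x)^2=wG.$$
This proves that the mechanism is SP.

We now bound the ratio. If all weights are zero, every bridge is optimal. Otherwise fix any bridge $s^*$. Let $o_j$ and $g_j$ be the cost and gain of agent $j$ under $s^*$, and let $\Delta_j=o_j+g_j$ be her cost without a bridge. Let $R_{ij}$ be her cost under the bridge at $x_i$, minus $o_j$. Clearly $R_{ij}\le g_j$. We claim that
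$$w_iR_{ij}\le4\,o_iw_j\qquad\text{for all } i,j. \tag{5}$$
We may assume $R_{ij}>0$. Then $g_j>0$, so $j$ has positive weight and $w_j\ge\Delta_j\ge g_j$.

If $g_i=0$, then $w_i\le2\Delta_i=2o_i$, and (5) follows.

If $g_i>0$, then $i$ and $j$ are in the same region. Put $h=H(s^*)$ and $\delta_k=d(x_k,s^*)$, so that $o_k=\delta_k+h$ for $k\in\{i,j\}$. We have $H(x_i)\le\delta_i+h$ and $d(x_i,x_j)\le\delta_i+\delta_j$. These give $R_{ij}\le2\delta_i$ and
$$w_i\le(\Delta_j+\delta_i+\delta_j)+(\delta_i+h)=(\Delta_j+o_j)+2\delta_i.$$
Multiply by $R_{ij}$, using $R_{ij}\le2\delta_i$ for the first term and $R_{ij}\le g_j$ for the second:
$$w_iR_{ij}\le2\delta_i(\Delta_j+o_j+g_j)=4\delta_i\Delta_j\le4\,o_iw_j.$$
This proves (5). Summing over $i$ and $j$ gives
$$\mathbb E[SC]-SC(s^*)=\frac{\sum_{i,j}w_iR_{ij}}{\sum_jw_j}\le4\sum_io_i=4\,SC(s^*).\qquad∎$$

The next example shows that this analysis is tight.

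**Example 2.** Let $X=\mathbb R$, $\tau=0$, $F_1=\{0\}$ and $F_2=\{2\}$. In region 1, place $n-1$ agents at $2$ and one agent at $3$. Each agent at $2$ has weight 2, and the last agent has weight 4. The optimum is $1$. The expected social cost of Mechanism 2 is $1+4(n-1)/(n+1)$, which tends to 5.

The proof uses only that $D_1,D_2$ are nonnegative and 1-Lipschitz and that $H_r=\tau+D_{\bar r}$. It therefore also covers facilities of different quality, modeled by public fees $e_r(u)\ge0$ and $D_r(x)=\min_{u\in F_r}\{d(x,u)+e_r(u)\}$.

It is tempting to move the sampled bridge to a site that dominates it. This harms nobody and preserves the ratio 5. By Theorem 5, however, the resulting mechanism cannot be SP in general.

### 4.3 Unequal Speeds and Tolls

Theorem 6 needs $H$ to be 1-Lipschitz. We now show that the constant 1 cannot be increased at all. Suppose that a unit of distance costs $\lambda$ in region 2. We also let the mechanism choose a toll $\sigma\ge0$, which counts in the cost of everyone who crosses. For the outcome $\omega=(s,\sigma)$, an agent in region 1 has cost
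$$c(x,\omega)=\min\{d(x,F_1),\ d(x,s)+\sigma+\lambda\,d(s,F_2)\}.$$

**Theorem 7.** *Let $\lambda>1$, $n\ge2$ and $\rho\ge1$. There is a network with eight vertices, with $|F_1|=1$ and $|F_2|=3$, on which no randomized SP mechanism is a $\rho$-approximation for either objective, even if it may choose any location and any toll. The same holds for $\lambda=1$ if the mechanism may choose any toll but must build at a site.*

*Proof.* First let $\lambda>1$. Put
$$C=\max\left\{4,\frac{\lambda+1}{\lambda-1}\right\},\qquad\eta=\frac1C,\qquad\gamma=\frac{\eta^2}4,\qquad\theta=\frac{16\rho n}K,$$
where $K\ge20$ is so large that $3\theta<\gamma$.

The vertices are $p,a,b,z,x,x',y,y'$, and $F_2=\{a,b,z\}$. The edges $pa$ and $pb$ have length 4, the edge $ab$ has length 1, and the edge $pz$ has length $K$. Each $v\in\{x,x',y,y'\}$ is joined to $p$ by an edge of length $K$. It is also joined to each $u\in F_2$ by an edge of length $K-G(v,u)$, where $G$ is given below.

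| $v$ | $G(v,a)$ | $G(v,b)$ | $G(v,z)$ |
|---|---|---|---|
| $x$ | $2+2\eta$ | $2+\eta$ | $2$ |
| $x'$ | $2+\eta$ | $2+2\eta$ | $2$ |
| $y$ | $2-\eta$ | $2+\gamma$ | $2$ |
| $y'$ | $2+\gamma$ | $2-\eta$ | $2$ |
| $a$ | $4$ | $3$ | $0$ |
| $b$ | $3$ | $4$ | $0$ |

A path with two edges outside the triangle $pab$ has length at least $2K-6>K+4$. In the first four rows, all entries are below 3 and $|G(v,a)-G(v,b)|<1$. Hence every edge is a shortest path, and $d(z,a)=d(z,b)=K+4$. In all six rows, $G(v,u)$ is thus the gain of $v$ from a toll-free bridge at $u$.

For an outcome $\omega=(s,\sigma)$, let $u\in F_2$ be nearest to $s$, with ties broken in a fixed order. Put $t=(\lambda-1)d(s,u)+\sigma$ and $T=\min\{t,1\}$. By the triangle inequality, the route across the bridge costs an agent at $v$ between $d(v,u)+t$ and $d(v,u)+Ct$. All table entries are at most $C$, and those in the first four rows are at least 1. Therefore
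$$g(v,\omega)\ge G(v,u)-CT\ \text{ in every row},\qquad g(v,\omega)\le G(v,u)-T\ \text{ in the first four rows}. \tag{6}$$

Suppose that $f$ is SP and satisfies (1). The optimum is zero at the profiles $(b,b)$ and $(z,z)$. So $f(b,b)$ has $(u,T)=(b,0)$ and $f(z,z)$ has $(u,T)=(z,0)$ almost surely. The first group at $y$ could report $b$, so by (6), $f(y,b)$ also has $(u,T)=(b,0)$ almost surely.

**Step 1: the profile $(z,x)$.** At $(z,a)$, the toll-free bridge at $z$ has social cost at most $4n$, and every outcome with $u\ne z$ costs the first group $K$. So $\Pr[u\ne z]\le4\rho n/K$ there, and the second group has expected gain at most $\theta$.

Now consider $f(z,x)$, and let $q=\Pr[u\ne z]$. The second group at $x$ could report $z$ and gain 2. By (6), $2\le2+2\eta q-\mathbb ET$, so $C\,\mathbb ET\le2q$. The second group at $a$ could report $x$, so
$$\theta\ge3q-C\,\mathbb ET\ge q.$$
Hence an agent at $y$ has expected gain at least $2-\eta q-C\,\mathbb ET\ge2-3\theta$ from $f(z,x)$.

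**Step 2: the profile $(y,x)$.** Under $f(y,x)$, let $P_a$ and $P_z$ be the probabilities of $u=a$ and $u=z$. The first group could report $z$, so $2-3\theta\le2+\gamma-\eta P_a-\mathbb ET$. Thus
$$\eta P_a+\mathbb ET\le\gamma+3\theta<\eta^2/2.$$
The second group could report $b$ and gain $2+\eta$. By (6), this forces $P_z\le P_a$. The expected gain of an agent at $x'$ from $f(y,x)$ is therefore at least
$$2+2\eta-3\eta P_a-C\,\mathbb ET\ \ge\ 2+2\eta-C(\eta P_a+\mathbb ET)\ >\ 2+\tfrac32\eta.$$

**Step 3: the profile $(x',x)$.** The first group could report $y$, so its expected gain exceeds $2+\frac32\eta$. The network is symmetric under exchanging $a,x,y$ with $b,x',y'$. Repeating the argument with the groups exchanged, the expected gain of the second group also exceeds $2+\frac32\eta$. But $g(x,\omega)+g(x',\omega)\le4+3\eta$ for every outcome, a contradiction.

Finally, let $\lambda=1$ and let the mechanism build only at sites. Take $C=4$. A bridge at $u\in F_2$ has $t=\sigma$. A bridge at $p$ is useless to all agents, and we assign it $u=a$ and $t=\infty$. Then (6) holds, and the proof is unchanged. ∎

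On the network of the second statement, Mechanism 2 has ratio 5. So tolls cannot replace dominated locations. A toll burdens all users of the bridge equally, while moving the bridge to an agent's location costs her nothing and can burden the others.

## 5 Conclusions and Open Problems

We studied the location of one bridge between two parallel copies of a metric space with many facilities. A constant approximation of the social cost is always possible with a randomized SP mechanism. In every geodesic space, achieving it for all facility placements requires bridges away from the sites, and also Pareto inefficient outcomes. With sites only, the ratios are exactly 3 and $2n-1$ on intervals and circles, and unbounded in all other geodesic spaces.

Several questions remain. Our analysis of Mechanism 2 is tight, but we do not know the best constant among all SP mechanisms. For the maximum cost with unrestricted locations in general spaces, we have only the bound $5n$. Theorem 7 uses a network with cycles, and leaves open whether a constant social cost ratio survives unequal speeds on lines or trees. It would also be interesting to know what dominated locations can achieve when several bridges are built.

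## Appendix A: Proof of Lemma 4

Suppose that every geodesic segment in $X$ has open interior. Then a point that is interior to some segment has a neighborhood isometric to an open interval.

Let $v$ be interior to no segment. Take a segment from $v$ to another point $v'$, with length $L$ and midpoint $m$. Suppose that a point $x$ off this segment has $d(x,v)<L/2$. A geodesic from $x$ to $m$ must meet the boundary of the segment's interior, so it contains $v$ or $v'$. It cannot contain $v$, since $v$ would be interior to it. It cannot contain $v'$, since
$$d(x,v')+d(v',m)>L>d(x,m).$$
So no such $x$ exists, and $v$ has a neighborhood isometric to a half-open interval.

Thus $X$ is a connected metrizable one-dimensional manifold, possibly with boundary. By the classification of such manifolds, it is homeomorphic to an interval or a circle. It is geodesic and locally isometric to an interval, so parametrization by arc length is an isometry with an interval or a circle. ∎

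## References

- Z. Barak, A. Gupta, and I. Talgam-Cohen. MAC advice for facility location mechanism design. arXiv:2403.12181, 2024.
- H. Chan, J. Lin, Z. Qin, and C. Wang. Mechanism design for connecting regions under disruptions. *AAAI*, 2025.
- H. Chan and C. Wang. Mechanism design for improving accessibility to public facilities. *AAMAS*, 2023.
- M. Feldman, A. Fiat, and I. Golomb. On voting and facility location. *EC*, 2016.
- D. Fotakis and C. Tzamos. On the power of deterministic mechanisms for facility location games. *ACM Transactions on Economics and Computation*, 2014.
- X. Geng, W. Liu, G. Qin, and Q. Fang. Mechanism design for bridge location with optional preferences. arXiv:2609.39097, 2026.
- R. Gomes, S. Klumper, G. Schäfer, and J. Schlöter. Improved lower bounds and output augmentation for facility location mechanisms. arXiv:2607.20196, 2026.
- J. Hartline and T. Roughgarden. Optimal mechanism design and money burning. *STOC*, 2008.
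- A. Hylland. Strategy proofness of voting procedures with lotteries as outcomes and infinite sets of strategies. Manuscript, 1980.
- P. Lu, X. Sun, Y. Wang, and Z. A. Zhu. Asymptotically optimal strategy-proof mechanisms for two-facility games. *EC*, 2010.
- M. Ma and B. Peng. Breaking the 4-approximation barrier in strategyproof two-facility location. arXiv:2608.09061, 2026.
- M. Ma, M. Xiao, T. Bai, and B. Khoussainov. Facility location games with entrance fees. *AAAI*, 2023. Full version: arXiv:2204.11282.
- A. D. Procaccia and M. Tennenholtz. Approximate mechanism design without money. *ACM Transactions on Economics and Computation*, 2013.
- G. Qin, Q. Fang, and W. Liu. Mechanism design for facility location games under a prelocated facility. *COCOA*, 2024. Full version: arXiv:2608.30292.
- G. Qin, C. Wang, J. Lin, Q. Fang, and W. Liu. Mechanism design for locating a bridge between regions with prelocated facilities. arXiv:2607.04309, 2026.
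- Z. Qin, H. Chan, C. Wang, and Y. Zhang. Mechanism design for building optimal bridges between regions. *TAMC*, 2024.
- Z. Tang, C. Wang, M. Zhang, and Y. Zhao. Mechanism design for facility location games with candidate locations. arXiv:2010.09640, 2020.
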